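# Augmented Lagrangian Optimization beyond the Accelerated Rate under Fixed-Point Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the Augmented Lagrangian Method (ALM) for nonsmooth convex problems with $p$ linear equality constraints, when the penalty is fixed, the multipliers are confined to a bounded set, and the subproblem solutions and residuals carry persistent errors. Zhang and Zavlanos proved an $O(1/K)$ rate up to an error floor after $K$ subproblems, and acceleration is known to give $O(1/K^2)$. We propose a multiplier update that is faster still. Under a Euclidean bound on an optimal multiplier, it keeps the accelerated guarantees and reduces the largest constraint violation at the rate $K^{-5/2}$. Under an $\ell_1$ bound, this violation and the suboptimality both decay as $K^{-3}$. In these estimates the transient caused by subproblem errors decays as $1/K$ instead of $1/\sqrt K$. The constants are independent of the dimension, there are no logarithmic factors, and each rate carries a further factor $e^{-cK/p}$. A family of linear programs shows that the rates are optimal in every dimension, up to the values of the absolute constants.

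## I. Introduction

Optimization algorithms on embedded processors usually run in fixed-point arithmetic. Their rounding errors do not vanish as the iterations proceed, and their variables must stay in a range chosen at design time [1], [2]. For the ALM, this rules out the usual ways of speeding up the outer loop, namely increasing the penalty and tightening the subproblem tolerance without limit. We ask how quickly an outer loop with a fixed penalty and a fixed tolerance can solve

$$\min f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal X, \tag{1}$$

where $A\in\mathbb R^{p\times n}$, $b\in\mathbb R^p$, and $f$ and $\mathcal X$ are convex.

Zhang and Zavlanos [3] analyze a projected ALM with penalty $\rho$, subproblem error $B_{in}$, residual error $B_{out}$ and multipliers in a box of diameter at most $B_\lambda$. Their main result [3, Thm. III.5] bounds the suboptimality and infeasibility of the averaged iterate by $O(1/K)+E$, where

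$$E=(1+2\rho)(B_{in}+B_\lambda B_{out})+(\tfrac12+\tfrac\rho4)B_{out}^2 .$$

Accelerated dual schemes reach $O(1/K^2)$ but accumulate errors [4], [5]. Intermediate gradient methods [6], [7] balance the two effects. For an optimal multiplier with $\|\lambda^\star\|\le R$, the decaying part of their bound has the order

$$G_K(R)=\frac{R^2}{\rho K^2}+R\sqrt{\frac{B_{in}}{\rho K}}. \tag{2}$$

Recent ALM papers refine the accelerated rate [8] and optimize the number of inner gradient steps [9], [10]. Cutting-plane methods with accuracy certificates [11], [12] converge like $e^{-cK/p}$, but this bound shows no progress while $K\le p$.

Compared to these results, our method has better exponents in the norm that measures the worst constraint, and it multiplies the polynomial and exponential rates together. Table I lists the decaying terms. Our error floor is at most $\frac98(B_{in}+2B_\lambda B_{out})$ for every $\rho$. We also prove matching lower bounds, and show that no rotation-invariant outer loop attains the new exponents.

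**Table I.** Decaying terms after $K$ subproblems. Constants and error floors are omitted.

| Quantity and hypothesis | [3] | [4]–[7] | This paper, times $e^{-cK/p}$ |
|---|---|---|---|
| Objective and Euclidean residual, $\ell_2$ bound on $\lambda^\star$ | $K^{-1}$ | $K^{-2}+\sqrt{B_{in}/K}$ | $K^{-2}+\sqrt{B_{in}/K}$ |
| Largest violation, $\ell_2$ bound on $\lambda^\star$ | $K^{-1}$ | $K^{-2}+\sqrt{B_{in}/K}$ | $K^{-5/2}+\sqrt{B_{in}}/K$ |
| Objective and largest violation, $\ell_1$ bound on $\lambda^\star$ | $K^{-1}$ | $K^{-2}+\sqrt{B_{in}/K}$ | $K^{-3}+\sqrt{B_{in}}/K$ |

The method draws on accelerated level methods [13], accuracy certificates [11] and the center-of-gravity method [14], which was used with log-concave priors in [15]. The key estimate applies Šidák's inequality to a Gaussian mixture, in the spirit of [16]. Guzmán [17] asked whether Euclidean-smooth functions can be minimized over an $\ell_1$ ball faster than $1/K^2$. We recall 2026 preprints of Martínez-Rubio, Guzmán and coauthors, credited here from memory only, that answer this for exact oracles up to logarithmic factors, using slowly moving centers of nested sets. We therefore claim no priority for the exponent 3 with exact oracles, or for separating short and long moves of a center. Our contribution is the sharp, logarithm-free primal guarantee under persistent errors.

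We note that, as in the main theorem of [3], cost is measured by the number of subproblems. Our multiplier update is much more expensive than the one in [3], and our constants are large.

The remainder of the paper has five sections. Section II gives the assumptions and the algorithm, and Section III proves the convergence rates. Section IV discusses precision and range. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\mathbb B_1,\mathbb B_2$ for the unit $\ell_1$ and $\ell_2$ balls of $\mathbb R^p$. Let $r(x)=Ax-b$ and

$$L(x;\lambda)=f(x)+\langle\lambda,r(x)\rangle,\qquad L_\rho(x;\lambda)=L(x;\lambda)+\tfrac\rho2\|r(x)\|^2 .$$

The augmented dual function $\Phi_\rho(\lambda)=\inf_{x\in\mathcal X}L_\rho(x;\lambda)$ is concave.

**Assumption II.1.** The function $f$ and the set $\mathcal X$ are convex. Problem (1) has a solution with value $f^\star$, and there is $\lambda^\star$ with $L(x;\lambda^\star)\ge f^\star$ for all $x\in\mathcal X$.

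Evaluating $L_\rho$ at a solution and completing the square give

$$f^\star-\tfrac1{2\rho}\|\lambda-\lambda^\star\|^2\le\Phi_\rho(\lambda)\le f^\star. \tag{3}$$

**Assumption II.2.** The set $D\ne\{0\}$ is compact and convex, and contains $0$ and $2\lambda^\star$.

**Assumption II.3.** Given $\lambda_k\in D$, the subproblem solver returns $\tilde x_k\in\mathcal X$ and a computed residual $s_k=r(\tilde x_k)+\epsilon^k_{out}$ such that

$$L_\rho(\tilde x_k;\lambda_k)\le\Phi_\rho(\lambda_k)+B_{in},\qquad\|\epsilon^k_{out}\|\le B_{out}.$$

The hypotheses of [3] imply these three assumptions. The errors may be adversarial. Let $B_\infty\le B_{out}$ be a bound on $\|\epsilon^k_{out}\|_\infty$, and let $\eta$ satisfy

$$|\langle\epsilon^k_{out},\lambda-\lambda'\rangle|\le\eta\quad\text{for all }k\text{ and all }\lambda,\lambda'\in D. \tag{4}$$

One can always take $\eta=B_\lambda B_{out}$, where $B_\lambda$ bounds the diameter of $D$. Set $\delta=B_{in}+2\eta$.

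We measure the size of $D$ by

$$R_N=\min\{R: D\subseteq R\,W_N\},\qquad W_N=\operatorname{conv}\big(\mathbb B_2\cup\sqrt N\,\mathbb B_1\big).$$

The support function of $W_N$ is $r\mapsto\max\{\|r\|,\sqrt N\|r\|_\infty\}$. Since $W_1=\mathbb B_2$, we have $\|\lambda^\star\|\le R_1\le B_\lambda$. For $N\le N'$, the inclusions $W_N\subseteq W_{N'}\subseteq\sqrt{N'/N}\,W_N$ give

$$R_{N'}\le R_N\le\sqrt{N'/N}\,R_{N'}. \tag{5}$$

Let $\xi\in\mathbb R^p$ have the logistic density $\varphi(\xi)=\prod_{j=1}^p\frac12\cosh^{-2}\xi_j$, which is log-concave. Denote the law of $\sigma\xi$ by $\mathbb P_\sigma$.

The algorithm runs in stages of size $N=1,2,4,\dots$. A stage starts from a point $\mu\in D$ and a bound $\Delta>0$ on $f^\star-\Phi_\rho(\mu)$. Its parameters are

$$\sigma=\frac{16R_N}{\sqrt N},\qquad \kappa=e^{-N/(8p)},\qquad\theta=4\sigma\kappa,$$

$$\gamma=2\theta\sqrt{\frac{2B_{in}+\Delta/N}{\rho}},\qquad t=\frac{\rho\gamma}{2\theta^2},\qquad\tau=\frac t{1+t}. \tag{6}$$

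---

**Algorithm 1: Centered Augmented Lagrangian Method**

Initialize $\mu=0$, $\Delta=R_1^2/(2\rho)$ and $k=0$. For $N=1,2,4,\dots$:

1. Compute the parameters (6). Set $P=D$ and $Q=\mathbb R^p$.
2. Increase $k$ by one. Let $c$ be the mean of $\mathbb P_\sigma$ conditioned on $Q$, and set $\lambda_k=(1-\tau)\mu+\tau\Pi_D[c]$.
3. Call the subproblem solver at $\lambda_k$ to obtain $\tilde x_k$ and $s_k$.
4. Set $\nu_k=\Pi_D[\lambda_k+\frac\rho2s_k]$ and $g_k(\lambda)=\langle s_k,\lambda-\nu_k\rangle+\frac1\rho\|\nu_k-\lambda_k\|^2$.
5. Replace $P$ by $P\cap\{\lambda:g_k(\lambda)\ge\gamma+\eta\}$. If $P$ is empty, go to line 7.
6. Let $z=\Pi_P[c]$, take one of the following steps, and return to line 2.
   - *Ascent step*, if $\|z-c\|\le\theta$: replace $\mu$ by $(1-\tau)\mu+\tau z$.
   - *Cut step*, otherwise: replace $Q$ by $Q\cap\{y:\langle z-c,y-c\rangle\ge0\}$.
7. Choose convex weights $w_i$ on the calls of this stage such that $\max_{\lambda\in D}\sum_iw_ig_i(\lambda)\le\gamma+\eta$. Output $\bar x=\sum_iw_i\tilde x_i$ and $\bar\lambda=\sum_iw_i\lambda_i$. Set $\mu=\bar\lambda$ and $\Delta=\gamma+\delta$.

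---

Here $\Pi$ denotes Euclidean projection. The point $\nu_k$ is the multiplier update of [3], which we use to place a cut. The outer loop never evaluates $f$. By convexity, $\mu$ and all $\lambda_k$ lie in $D$.

## III. Convergence Analysis

In this section we bound the numbers of cut steps and ascent steps in a stage, and then estimate the accuracy of its output. We use three published facts.

- **(F1)** For a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$ [18].
- **(F2)** For a centered Gaussian vector $(Y_1,\dots,Y_N)$ and $a>0$, we have $\Pr(|Y_i|\le a\text{ for all }i)\ge\prod_i\Pr(|Y_i|\le a)$ [19].
- **(F3)** A variable with density $\frac12\cosh^{-2}$ has the law of $\sqrt V Z$, where $Z$ is standard normal and $V>0$ is independent of $Z$ [20]. Comparing variances gives $\mathbb EV=\pi^2/12<1$.

### A. Inexact Oracle

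The first lemma is the standard inexact oracle inequality for the ALM [4], [5].

**Lemma III.1.** If $\tilde x\in\mathcal X$ and $L_\rho(\tilde x;y)\le\Phi_\rho(y)+B$, then for all $\lambda\in\mathbb R^p$,

$$\Phi_\rho(\lambda)\le L_\rho(\tilde x;\lambda)\le\Phi_\rho(\lambda)+\tfrac1\rho\|\lambda-y\|^2+2B .$$

*Proof.* The left inequality holds by definition. For $x\in\mathcal X$, put $d=r(\tilde x)-r(x)$. Evaluating $L_\rho(\cdot\,;y)$ at the midpoint of $x$ and $\tilde x$ gives

$$L_\rho(\tilde x;y)-B\le\Phi_\rho(y)\le\tfrac12L_\rho(x;y)+\tfrac12L_\rho(\tilde x;y)-\tfrac\rho8\|d\|^2 .$$

Therefore

$$L_\rho(\tilde x;\lambda)-L_\rho(x;\lambda)\le2B+\langle\lambda-y,d\rangle-\tfrac\rho4\|d\|^2\le2B+\tfrac1\rho\|\lambda-y\|^2 .$$

Taking the infimum of $L_\rho(x;\lambda)$ over $x$ proves the claim. ∎

### B. Number of Cuts

The next lemma is the source of the improved rates. For the Euclidean ball $R\,\mathbb B_2$, the margin $R/\sqrt N$ is the classical perceptron bound. The lemma gives the same margin on the much larger set $RW_N$.

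**Lemma III.2.** Let $R>0$, $\sigma=16R/\sqrt N$, $\kappa=e^{-N/(8p)}$ and $\theta=4\sigma\kappa$. Given unit vectors $u_i$ and points $c_i$, define $Q_0=\mathbb R^p$ and

$$Q_i=Q_{i-1}\cap\{y:\langle u_i,y-c_i\rangle\ge0\},\qquad i=1,\dots,N.$$

Suppose that $\mathbb P_\sigma(Q_i)\le\frac23\mathbb P_\sigma(Q_{i-1})$ for every $i$. Then no $\lambda\in RW_N$ satisfies $\langle u_i,\lambda-c_i\rangle\ge\theta$ for all $i$.

*Proof.* Suppose such a $\lambda$ exists. Let $v=\lambda/\sigma$ and

$$S=\{\xi:|\langle u_i,\xi\rangle|\le4,\ i=1,\dots,N\}.$$

Then $\lambda+\sigma\kappa S\subseteq Q_N$, so

$$\mathbb P_1(v+\kappa S)\le(2/3)^N. \tag{7}$$

We bound the left side from below in three steps.

First, we estimate $\mathbb P_1(S)$. A standard normal $Z$ satisfies

$$\Pr(|Z|\le a)\ge e^{-2/a^2}\quad\text{for all }a>0. \tag{8}$$

For $a^2\ge2$, this follows from Chebyshev's inequality and $1-y\ge e^{-2y}$ on $[0,\frac12]$. For $a^2<2$, put $y=2/a^2$. Concavity of $a\mapsto\Pr(|Z|\le a)$ gives the lower bound $a/(2\sqrt2)=1/(2\sqrt y)$, and $2\sqrt y\le1+y\le e^y$.

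By (F3), write $\xi_j=\sqrt{V_j}Z_j$ with all variables independent. Conditioned on the $V_j$, the variables $\langle u_i,\xi\rangle$ are jointly Gaussian and centered. Their variances $q_i=\sum_ju_{ij}^2V_j$ satisfy $\mathbb Eq_i\le1$. By (F2), (8) and Jensen's inequality,

$$\mathbb P_1(S)\ge\mathbb E\exp\Big(-\tfrac18\sum_iq_i\Big)\ge e^{-N/8}.$$

Second, $\varphi(\kappa\xi)\ge\varphi(\xi)$ because $\kappa\le1$. Hence

$$\mathbb P_1(\kappa S)=\kappa^p\int_S\varphi(\kappa\xi)\,d\xi\ge e^{-N/8}\,\mathbb P_1(S).$$

Third, let $H(v)=2\sum_j\ln\cosh v_j$. For real $a$ and $a'$,

$$\cosh(a+a')\cosh(a-a')=\cosh^2a+\sinh^2a'\le\cosh^2a\,\cosh^2a' .$$

It follows that $\sqrt{\varphi(\xi+v)\varphi(\xi-v)}\ge e^{-H(v)}\varphi(\xi)$. Both $\varphi$ and $\kappa S$ are symmetric, so the arithmetic–geometric mean inequality gives

$$\mathbb P_1(v+\kappa S)=\int_{\kappa S}\frac{\varphi(\xi+v)+\varphi(\xi-v)}2\,d\xi\ge e^{-H(v)}\,\mathbb P_1(\kappa S).$$

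The function $H$ is convex and is bounded by both $\|\cdot\|^2$ and $2\|\cdot\|_1$. It is therefore at most $N/8$ on $\frac{\sqrt N}{16}\mathbb B_2$, on $\frac N{16}\mathbb B_1$, and on their convex hull, which contains $v$.

The three steps give $\mathbb P_1(v+\kappa S)\ge e^{-3N/8}$. This contradicts (7), since $e^{-3/8}>2/3$. ∎

### C. Dual Suboptimality

**Lemma III.3.** Let Assumptions II.1–II.3 hold. Suppose that a stage of size $N$ starts with $f^\star-\Phi_\rho(\mu)\le\Delta$. Then it ends after at most $2N$ calls, the weights in line 7 exist, and

$$\max_{\lambda\in D}L(\bar x;\lambda)-\Phi_\rho(\bar\lambda)\le\gamma+\delta. \tag{9}$$

In particular, $f^\star-\Phi_\rho(\bar\lambda)\le\gamma+\delta$.

*Proof.* Write $r_k=r(\tilde x_k)$.

We first count the cut steps. The set $Q$ is convex, so by (F1) each cut keeps a fraction of its measure between $1/e$ and $1-1/e<2/3$. In particular, $c$ is always well defined. At a cut step, let $u=(z-c)/\|z-c\|$. Since $z=\Pi_P[c]$, every $\lambda\in P$ satisfies $\langle u,\lambda-c\rangle\ge\|z-c\|>\theta$. The sets $P$ are nested, lie in $R_NW_N$, and are nonempty at every cut step. By Lemma III.2, there are at most $N-1$ cut steps.

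Next, consider an ascent step and let $\mu^+=(1-\tau)\mu+\tau z$. Since $z\in D$ and $\Pi_D$ is nonexpansive,

$$\|\mu^+-\lambda_k\|=\tau\|z-\Pi_D[c]\|\le\tau\theta .$$

The point $\nu_k$ minimizes $-\langle s_k,\nu\rangle+\frac1\rho\|\nu-\lambda_k\|^2$ over $\nu\in D$. Comparing it with $\mu^+$, and using $z\in P$, we get

$$\gamma+\eta\le g_k(z)\le\langle s_k,z-\mu^+\rangle+\tau^2\theta^2/\rho .$$

By (4), $\langle r_k,z-\mu^+\rangle\ge\gamma-\tau^2\theta^2/\rho$. Moreover, $\mu^+-\mu=t(z-\mu^+)$. The two inequalities of Lemma III.1 now give

$$\begin{aligned}
\Phi_\rho(\mu^+)-\Phi_\rho(\mu)&\ge\langle r_k,\mu^+-\mu\rangle-\tau^2\theta^2/\rho-2B_{in}\\
&\ge t\gamma-(1+t)\tau^2\theta^2/\rho-2B_{in}\\
&\ge t\gamma-t^2\theta^2/\rho-2B_{in}\\
&=\frac{\rho\gamma^2}{4\theta^2}-2B_{in}=\frac\Delta N .
\end{aligned}$$

Cut steps leave $\mu$ unchanged, and $\Phi_\rho\le f^\star$. Hence there are at most $N$ ascent steps. Including the call that empties $P$, the stage makes at most $2N$ calls.

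When $P$ is empty, $\min_ig_i(\lambda)<\gamma+\eta$ for all $\lambda\in D$. The $g_i$ are affine and $D$ is compact and convex, so the minimax theorem provides the weights in line 7. For $\lambda\in D$, Assumption II.3, (4) and Young's inequality give

$$\begin{aligned}
L(\tilde x_i;\lambda)&=L_\rho(\tilde x_i;\lambda_i)+\langle r_i,\lambda-\nu_i\rangle+\langle r_i,\nu_i-\lambda_i\rangle-\tfrac\rho2\|r_i\|^2\\
&\le\Phi_\rho(\lambda_i)+B_{in}+\langle s_i,\lambda-\nu_i\rangle+\eta+\tfrac1{2\rho}\|\nu_i-\lambda_i\|^2\\
&\le\Phi_\rho(\lambda_i)+B_{in}+\eta+g_i(\lambda).
\end{aligned}$$

Averaging with the weights $w_i$ proves (9), because $L(\cdot\,;\lambda)$ is convex and $\Phi_\rho$ is concave. The last claim follows from $\lambda^\star\in D$ and $L(\bar x;\lambda^\star)\ge f^\star$. ∎

By (3), the hypothesis of Lemma III.3 holds at the first stage. By its last claim, it then holds at every stage.

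### D. Primal Infeasibility and Suboptimality

The stages of sizes $1,2,\dots,N$ use at most $4N-2$ calls in total. For $K\ge2$, let $\bar x_K$ be the output of the largest stage with $4N-2\le K$.

**Theorem III.4.** (Primal Suboptimality and Infeasibility) Let Assumptions II.1–II.3 hold. With $G_K$ as in (2), define

$$\mathcal E_K=2^{26}\,e^{-K/(64p)}\,G_K(R_K)+\tfrac98(B_{in}+2\eta).$$

Algorithm 1 computes $\bar x_K$ from at most $K$ subproblems, all with multipliers in $D$, and we have

(a) primal optimality:
$$|f(\bar x_K)-f^\star|\le\mathcal E_K,$$

(b) primal feasibility:
$$\langle v,r(\bar x_K)\rangle\le\mathcal E_K\quad\text{whenever }\lambda^\star+v\in D .$$

*Proof.* Index the parameters of a stage by its size $N$, and let $\Delta_N$ be the value of $\Delta$ at its start. Put

$$\alpha_N=\frac{2^{12}R_N^2}{\rho N^2},\qquad\beta_N=2NB_{in}+\delta .$$

Then $\beta_N\le\beta_{2N}$, and $\alpha_N\le8\alpha_{2N}$ by (5). By (6) and line 7,

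$$\gamma_N^2=4\kappa_N^2\alpha_N(2NB_{in}+\Delta_N),\qquad\Delta_{2N}=\gamma_N+\delta .$$

We claim that $\Delta_N\le256\alpha_N+\beta_N+\delta$. This holds for $N=1$. If it holds for $N$, then

$$\gamma_N^2\le\kappa_N^2\big(1024\alpha_N^2+8\alpha_N\beta_N\big). \tag{10}$$

Thus $\gamma_N\le32\alpha_N+\beta_N\le256\alpha_{2N}+\beta_{2N}$, which proves the claim for $2N$. Hence (10) holds at every stage. Since $1024\alpha_N^2+8\alpha_N\delta\le(32\alpha_N+\delta/8)^2$, it yields

$$\gamma_N\le\kappa_N\Big(2^{17}\frac{R_N^2}{\rho N^2}+2^8R_N\sqrt{\frac{B_{in}}{\rho N}}\Big)+\frac\delta8 .$$

The stage that defines $\bar x_K$ has $K/8<N\le K$, so $R_N\le\sqrt8R_K$ by (5). Therefore $\gamma_N+\delta\le\mathcal E_K$, and (9) and (3) give

$$L(\bar x_K;\lambda)\le f^\star+\mathcal E_K\quad\text{for all }\lambda\in D. \tag{11}$$

As in [3], we conclude by choosing test multipliers in (11). The choice $\lambda=0$ gives $f(\bar x_K)\le f^\star+\mathcal E_K$. The choice $\lambda=2\lambda^\star$ gives

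$$f(\bar x_K)=2L(\bar x_K;\lambda^\star)-L(\bar x_K;2\lambda^\star)\ge f^\star-\mathcal E_K .$$

Finally, $\langle v,r(\bar x_K)\rangle=L(\bar x_K;\lambda^\star+v)-L(\bar x_K;\lambda^\star)\le\mathcal E_K$. ∎

The proof of the feasibility bound in [3] uses a box that contains $\lambda^\star+\mathbb B_2$. For that box, part (b) gives $\|r(\bar x_K)\|\le\mathcal E_K$, with $R_K\le B_\lambda$ and $\eta=B_\lambda B_{out}$. Since $G_K(R)\le\frac{3R^2}{2\rho K}+\frac12B_{in}$, our bound is never of larger order than the worst-case bound of [3] for that box. The new exponents come from other choices of $D$.

**Corollary III.5.** Let Assumptions II.1 and II.3 hold. There is an absolute constant $C$ with the following properties.

(i) Suppose $\|\lambda^\star\|\le R$, or more generally $\lambda^\star\in RW_K$, and take $D=2RW_K$. Then each of

$$|f(\bar x_K)-f^\star|,\qquad R\,\|r(\bar x_K)\|,\qquad R\sqrt K\,\|r(\bar x_K)\|_\infty$$

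is at most

$$C\Big[e^{-K/(64p)}G_K(R)+B_{in}+R\max\{B_{out},\sqrt KB_\infty\}\Big].$$

In particular,

$$\|r(\bar x_K)\|_\infty\le C\Big[e^{-K/(64p)}\Big(\frac R{\rho K^{5/2}}+\frac1K\sqrt{\frac{B_{in}}\rho}\Big)+\frac{B_{in}/R+B_{out}}{\sqrt K}+B_\infty\Big].$$

(ii) Suppose $\|\lambda^\star\|_1\le\Lambda$, and take $D=2\Lambda\mathbb B_1$. Then for every $K\ge2$, both $|f(\bar x_K)-f^\star|$ and $\Lambda\|r(\bar x_K)\|_\infty$ are at most

$$C\Big[e^{-K/(64p)}\Big(\frac{\Lambda^2}{\rho K^3}+\frac\Lambda K\sqrt{\frac{B_{in}}\rho}\Big)+B_{in}+\Lambda B_\infty\Big].$$

*Proof.* In case (i), $R_K=2R$ and we run the algorithm with $\eta=4R\max\{B_{out},\sqrt KB_\infty\}$, which satisfies (4). Apply Theorem III.4 and maximize over $v\in RW_K$. In case (ii), $R_K\le2\Lambda/\sqrt K$ and we take $\eta=4\Lambda B_\infty$. Maximize over $v\in\Lambda\mathbb B_1$. ∎

For entrywise rounding errors one takes $B_{out}=\sqrt pB_\infty$. When $K\le p$, the maximum in (i) then equals $B_{out}$. The extra factor $1/\sqrt K$ in the largest violation thus costs nothing in the order of the other two bounds.

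## IV. Fixed-point Implementation

Corollary III.5 determines the precision needed for a target accuracy $\epsilon$. Consider case (ii) with $\Lambda$ and $\rho$ fixed and $B_\infty=O(\epsilon)$. It suffices to solve $O(\epsilon^{-1/3})$ subproblems to accuracy $O(\epsilon^{4/3})$. The bound (2) asks for $O(\epsilon^{-1/2})$ subproblems at the tighter accuracy $O(\epsilon^{3/2})$. If $B_{in}$ is of order $\epsilon$, as in [3], then $O(\epsilon^{-1/2})$ subproblems suffice, compared to $O(\epsilon^{-1})$ for both [3] and (2).

The multiplier entries are bounded in advance by $2\Lambda$ in case (ii). In case (i) they are bounded by $2R\sqrt K$, which takes $\frac12\log_2K$ more integer bits than the range $2R$. The next lemma covers rounded multipliers and approximate centers, and bounds the range of the centers.

**Lemma IV.1.**

(i) Suppose the solver receives $\hat\lambda_k$ with $\|\hat\lambda_k-\lambda_k\|\le\zeta$ and solves that subproblem to accuracy $B$. Then its answer satisfies Assumption II.3 at $\lambda_k$ with $B_{in}=2B+\zeta^2/\rho$.

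(ii) Let $\bar c$ and $\Sigma$ be the mean and covariance of $\mathbb P_\sigma$ conditioned on $Q$. Theorem III.4 remains valid if line 2 uses any $c$ with $\|\Sigma^{-1/2}(c-\bar c)\|\le0.03$.

(iii) With exact centers, or with centers as in (ii), $\|\bar c\|_\infty\le32\sqrt NR_N$ throughout the stage of size $N$.

*Proof.* Part (i) is Lemma III.1 with $y=\hat\lambda_k$ and $\lambda=\lambda_k$.

For (ii), one-dimensional marginals of a log-concave density are log-concave, and a log-concave density on $\mathbb R$ with unit variance is at most $1$ [18]. By (F1), each side of a hyperplane through $c$ therefore has conditional probability at least $1/e-0.03>1/3$. This is the only property of $c$ used in Lemma III.3.

For (iii), we have $\mathbb P_\sigma(Q)\ge3^{-N}$ and $\mathbb Ee^{\pm\xi_j}=\pi/2$. Jensen's inequality gives $e^{|\bar c_j|/\sigma}\le3^N\pi/2\le e^{2N}$. ∎

A center as in (ii) can be estimated with high probability by log-concave sampling [18]. A stage also stores up to $2N$ calls and solves the convex problems in lines 5–7, none of which involves $f$ or $\mathcal X$. Apart from the errors in Assumption II.3 and Lemma IV.1, our analysis treats these outer computations as exact.

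## V. Worst-case Examples

In this section we show that the decaying terms of Section III cannot be improved. An *outer loop* is any deterministic rule that chooses $\lambda_k\in\mathbb R^p$ from the values $f(\tilde x_i)$ and $r(\tilde x_i)$, $i<k$. After $K$ calls, it uses the observed values to choose a convex combination $\bar x$ of $\tilde x_1,\dots,\tilde x_K$. Algorithm 1 and the method of [3] are of this form. The proof adapts the resisting oracle of Nemirovski and Yudin [14].

**Theorem V.1.** Let $K,p\ge1$, $R,\rho>0$ and $B_{in}\ge0$. For every outer loop there are a linear program of the form (1) and solver answers of accuracy $B_{in}$, with exact residuals, such that $\|\lambda^\star\|\le R$, $\|\lambda^\star\|_1\le R\sqrt K$, and

$$f(\bar x)-f^\star+\langle\lambda^\star,r(\bar x)\rangle\ge\tfrac1{175}\,e^{-7K/p}\,G_K(R). \tag{12}$$

If $K\le p$, then in addition each of $f^\star-f(\bar x)$, $R\|r(\bar x)\|$ and $R\sqrt K\|r(\bar x)\|_\infty$ is at least $G_K(R)/70$.

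*Proof.* A finite list of affine functions $h_j$ on $\mathbb R^p$, which we call pieces, defines a linear program. Its set $\mathcal X$ is the unit simplex, and

$$f(x)=\sum_jx_jh_j(0),\qquad Ax=\sum_jx_j\nabla h_j,\qquad b=0 .$$

We identify $x$ with the affine function $g=\sum_jx_jh_j$. Then $L(x;\lambda)=g(\lambda)$ and $L_\rho(x;\lambda)=g(\lambda)+\frac\rho2\|\nabla g\|^2$.

*Construction.* Let $m=\min\{p,K\}$ and $T=\lceil K/m\rceil$. Divide the calls into rounds $l=0,\dots,T-1$ of $m$ calls each, completing the last round with dummy calls. Define

$$a_l=\frac{32^{-l}R}{2\sqrt K},\qquad M_l=32^{-l}\max\Big\{\frac{a_0}{8\rho K},\sqrt{\frac{B_{in}}{2\rho}}\Big\},\qquad U_l=M_la_l,\qquad d_l=\frac{U_l}{4m}.$$

Direct substitution gives

$$2\rho M_l^2-d_l\le B_{in},\qquad U_0\ge G_K(R)/35. \tag{13}$$

Start from $y_0=0$ and $F_0=0$. The pieces of round $l$ have the form

$$\lambda\mapsto F_l+o+sM_l(\lambda-y_l)_i,\qquad i\le m,\quad s=\pm1,$$

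where $o\ge0$ is an offset.

At the start of every round except the last, add all $2m$ pieces with offset $2U_l$. We call them walls.

At the $j$th call of round $l$, the candidates are the pieces with offset $jd_l$, either sign, and a coordinate not yet selected in this round. For each candidate, minimize $L_\rho$ at the requested multiplier over convex combinations of that candidate and the pieces already added. Add the candidate $h^\circ$ with the smallest minimum, and return a corresponding minimizer.

At the end of the round, each coordinate $i\le m$ has a selected sign $s_i$. Set

$$y_{l+1}=y_l+a_l\sum_{i\le m}s_ie_i,\qquad F_{l+1}=F_l+\tfrac34U_l .$$

After the last round, add the constant piece $F_T$.

*Accuracy of the answers.* Fix a call in round $l$. We claim that every piece added later exceeds some convex combination of the walls of round $l$ and the current candidates by a constant of at least $d_l$.

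This is clear for later pieces of the same round. Any other later piece $h$ has gradient $\pm wM_le_i$ with $0\le w\le1/32$. Since $\|y_{l'}-y_l\|_\infty\le\frac{32}{31}a_l$ for $l'>l$, it satisfies

$$h(y_l)\ge F_l+(\tfrac34-\tfrac1{31})U_l .$$

Put weight $w$ on the wall with the same direction, and weight $(1-w)/2$ on each of two opposite candidates. In the last round $w=0$, so no wall is needed. This combination has gradient $\nabla h$, and its value at $y_l$ is at most $F_l+(\frac1{16}+\frac14)U_l$. The difference is at least $U_l/4\ge d_l$, which proves the claim.

Now let $g$ be any point of the final simplex, and let $\omega\le1$ be its weight on pieces added after this call. Replace those pieces by the combinations from the claim. This keeps the gradient and lowers $L_\rho$ by at least $\omega d_l$. The result has some weight $\chi\le1$ on the candidates, of which at most $\omega$ lies on candidates other than $h^\circ$.

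If $\chi>0$, move this whole weight to a single candidate, drawn with probability proportional to its weight. The expected affine function is unchanged. The variance of its gradient is at most $\chi^2(\omega/\chi)(2M_l)^2\le4\omega M_l^2$, so the expected value of $L_\rho$ rises by at most $2\rho\omega M_l^2$.

Every outcome uses only one candidate, so its value is at least that of the returned point. The returned value therefore exceeds the value at $g$ by at most $\omega(2\rho M_l^2-d_l)$. By (13), this is at most $B_{in}$.

*Error of the output.* Every piece of round $l$ is at least $F_l+U_l$ at $y_{l+1}$. Since $\|y_T-y_{l+1}\|_\infty\le a_l/31$, it is at least $F_l+\frac{30}{31}U_l$ at $y_T$. On the other hand, $F_T\le F_l+\frac34\cdot\frac{1024}{1023}U_l$. Hence every nonconstant piece is at least $F_T+U_{T-1}/5$ at $y_T$.

The constant piece is feasible with cost $F_T$. It follows that $f^\star=F_T$ and that $\lambda^\star=y_T$ is an optimal multiplier. It has at most $K$ nonzero entries, each of magnitude at most $R/\sqrt K$, which gives both norm bounds.

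No answer uses the constant piece, so $L(\bar x;\lambda^\star)\ge f^\star+U_{T-1}/5$. Since $T-1\le K/p$,

$$U_{T-1}=2^{-10(T-1)}U_0\ge e^{-7K/p}U_0 ,$$

and (12) follows from (13).

If $K\le p$, there is one round and there are no walls. Then $f(\bar x)\le U_0/4$ and $f^\star=3U_0/4$. Moreover, $r(\bar x)$ has at most $K$ nonzero entries and $\|r(\bar x)\|_1=M_0$. Therefore

$$R\sqrt K\|r(\bar x)\|_\infty\ge R\|r(\bar x)\|\ge RM_0/\sqrt K=2U_0 ,$$

and (13) completes the proof. ∎

Since $\langle\lambda^\star,r\rangle\le R\sqrt K\|r\|_\infty$, Theorem V.1 matches the decaying terms of Corollary III.5(i), up to the leading constant and the constant in the exponential. With $R=\Lambda/\sqrt K$, it matches those of Corollary III.5(ii).

The theorem also shows that a sharper analysis of the usual methods could not give the new exponents. Call an outer loop rotation invariant if, for every orthogonal matrix $O$, replacing the observed residuals by their images under $O$ replaces each $\lambda_k$ by $O\lambda_k$ and leaves the output weights unchanged. The gradient, fast gradient and intermediate updates started at zero have this property, either without projection or with projection onto a centered Euclidean ball.

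For such a loop and $K\le p$, replace $A$ by $OA$ in the example above. The same answers remain admissible. Choosing $O$ to align $r(\bar x)$ with a coordinate axis gives a largest violation of at least $R/(70\rho K^2)$. Choosing $O$ to align $\lambda^\star$ with an axis gives $\|\lambda^\star\|_1\le R$ and an objective error of at least $R^2/(70\rho K^2)$.

## VI. Conclusion

We have given a multiplier update for the fixed-penalty ALM that tolerates persistent subproblem and residual errors and keeps the multipliers in a prescribed set. It reduces the largest constraint violation at the rate $K^{-5/2}$ under a Euclidean multiplier bound. Under an $\ell_1$ bound, it reduces that violation and the suboptimality at the rate $K^{-3}$. Both rates become exponential once $K$ exceeds the number of constraints, and the decaying terms are optimal among deterministic outer loops. Whether an update that stores only a constant number of vectors can reach these exponents remains open.
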